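\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\con}{\mathrm{con}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\one}{\mathbf 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\title{The sensitivity of anonymous, stationary, monotone social welfare functions: a complete characterization for hereditary Paretian axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the Pareto principle a real-valued, monotone, anonymous and stationary social welfare function on $[0,1]^{\N}$ can satisfy.
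\citet{DLR} obtained Liminf-Restricted Dominance.
We construct a family of monotone, strongly anonymous and stationary functions that satisfy this axiom and also respond to gains above the limit superior. In particular, they obey strong Pareto whenever one of the two streams converges.
We then prove a converse for hereditary Paretian axioms, that is, those closed under passing to subsequences that preserve the number of gaining generations.
We characterize exactly which of these axioms can be satisfied by a monotone, finitely anonymous and stationary function, and show that each of them is satisfied by a member of our family.

\noindent\emph{Keywords:} \texttt{Anonymity,}\; \texttt{Pareto Principle,}\; \texttt{Social Welfare Function,}\; \texttt{Stationarity.}

\noindent\emph{Journal of Economic Literature} Classification Numbers: \texttt{D63,}\; \texttt{D71,}\; \texttt{D90.}
\end{abstract}

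\section{Introduction}

This paper asks which Pareto improvements a real-valued social welfare function (SWF) on $[0,1]^{\N}$ can recognize if it is monotone, anonymous and stationary.
It cannot recognize all of them, by \citet{BM03}.
\citet[Proposition 2]{ABM} showed that it cannot even satisfy restricted dominance under a mild regularity condition called limited discontinuity, and they conjectured that this condition is superfluous.
\citet[Proposition 1]{DLR} refuted the conjecture.
Their SWF is monotone, strongly anonymous and stationary, and it increases whenever one generation is raised from a level below the limit inferior of the stream.
In \citet{AKZ}, this is the boundary of sensitivity under strong anonymity and several auxiliary axioms, one of which is continuity.
These results do not locate the boundary for stationary SWFs without continuity.

We strengthen the existence theorem of \citet{DLR} and prove a converse.
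First, Proposition \ref{P1} gives a family of monotone, strongly anonymous and stationary SWFs that increase whenever some gaining generation starts below the limit inferior \emph{or} ends above the limit superior, however many generations gain.
They therefore satisfy strong Pareto in every comparison involving a convergent stream.
The earlier SWF, in contrast, is indifferent between $(1,0,0,\ldots)$ and $(0,0,0,\ldots)$.
The family has two parameters, a countable set of utility levels and a countable union of antichains in the unit square. They provide additional sensitivity at the two limits themselves.

Second, Proposition \ref{P2} shows that the family is exhaustive for \emph{hereditary} Paretian axioms, those that continue to apply when generations are deleted without changing the number of gainers.
Strong Pareto, weak Pareto, infinite Pareto, weak dominance and Liminf-Restricted Dominance are all hereditary.
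If any monotone, finitely anonymous and stationary SWF satisfies such an axiom, then so does a member of our family, and three explicit conditions decide when this happens.
Proposition \ref{P3} adds that the existence theorem cannot be improved in the direction of inequality aversion: the conjecture of \citet{ABM} becomes true if the weak Pigou--Dalton principle is imposed.

The idea of comparing threshold counts lexicographically is taken from \citet{DLR}.
\citet{DL} interleave counts of high and low utilities to obtain almost weak Pareto, with strong anonymity and stationarity, on certain countable utility domains. We use the same interleaving on $[0,1]$.
Our converse builds on the disjoint-intervals argument of \citet{BM03}, which \citet{CNR} extended to infinitely many gainers.
Its main new steps are Lemma \ref{L3} and Claim \ref{C2}, which use stationarity to extract the two parameters from an arbitrary SWF.

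Section 2 fixes the terminology. Section 3 gives the construction and Section 4 the converse. Section 5 concludes, and the appendix shows that heredity, monotonicity and stationarity are each needed for the converse.

\section{Framework and definitions}

Let $Y=[0,1]$ and $X=Y^{\N}$, where $\N=\{1,2,\ldots\}$ is the set of dates, or generations.
The order $\ge$ on $X$ and on $Y^2$ is coordinatewise, and $x>y$ means $x\ge y$ and $x\ne y$.
The constant stream at level $b$ is $b_{\con}$, and $(p,x)$ is the stream obtained by placing a finite string $p$ in front of $x$.
We identify a set of dates $S=\{s_1<s_2<\cdots\}$ with its increasing enumeration and write $x_S=(x_{s_1},x_{s_2},\ldots)$.
An SWF is a function $W:X\to\R$.

\begin{definition}[Monotonicity and anonymity]
$W$ is \emph{monotone} if $x\ge y$ implies $W(x)\ge W(y)$.
It is \emph{strongly anonymous} if it is invariant under every permutation of the dates, and \emph{finitely anonymous} if it is invariant under those that move finitely many dates.
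\end{definition}

\begin{definition}[Stationarity]
$W$ is \emph{stationary} if, for all $x,y\in X$ and $p\in Y$,
\begin{equation}\label{stat}
W(x)\ge W(y)\quad\Longleftrightarrow\quad W(p,x)\ge W(p,y).
\end{equation}
By induction, \eqref{stat} then holds for every finite string $p$.
\end{definition}

An \emph{improvement} is a pair $(x,y)$ with $x>y$. Its set of \emph{gainers} is $G(x,y)=\{t:x_t>y_t\}$.

\begin{definition}[Hereditary Paretian axiom]
A \emph{Paretian axiom} is a set $R$ of improvements, and $W$ \emph{satisfies} $R$ if $W(x)>W(y)$ for all $(x,y)\in R$.
The axiom is \emph{hereditary} if $(x_S,y_S)\in R$ whenever $(x,y)\in R$, $S$ is infinite, and $|S\cap G(x,y)|=|G(x,y)|$.
\end{definition}

Thus $S$ must retain all gainers if there are finitely many, and infinitely many gainers otherwise.
Examples are strong Pareto (all improvements), weak Pareto (everyone gains), almost weak Pareto (all but finitely many gain), infinite Pareto (infinitely many gain) and weak dominance (exactly one gains).
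Axioms defined by the asymptotic density of the gainers are in general not hereditary.
Write
\[
\ell(x)=\liminf_{t\to\infty}x_t,\qquad h(x)=\limsup_{t\to\infty}x_t .
\]
\emph{Restricted dominance} consists of the pairs $(b_{\con},(a,b_{\con}))$ with $a<b$.
\emph{Liminf-Restricted Dominance} consists of the improvements $(x,y)$ that have a single gainer $i$ and satisfy $y_i<\ell(x)$.
Both are hereditary, and both are contained in the following axiom.

\begin{definition}[Two-sided Pareto]
\emph{Two-sided Pareto} is the set of improvements $(x,y)$ in which some gainer $i$ has $y_i<\ell(x)$ or $x_i>h(y)$.
All other improvements are called \emph{interior}.
\end{definition}

An interior improvement has $y_t\ge\min\{x_t,\ell(x)\}$ and $x_t\le\max\{y_t,h(y)\}$ for every $t$.
Hence its two streams have the same limit inferior $\ell$ and the same limit superior $h$, and
\begin{equation}\label{int}
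\ell\le y_t<x_t\le h\qquad\text{for every gainer }t.
\end{equation}
In particular $\ell<h$. So two-sided Pareto contains every improvement in which at least one stream converges.

The \emph{band} of a stream is
\[
K(x)=\{c\in Y: x_t\le c\text{ infinitely often and }x_t\ge c\text{ infinitely often}\}.
\]
It contains the open interval $(\ell(x),h(x))$ and is contained in $[\ell(x),h(x)]$.
An \emph{antichain} is a subset of $Y^2$ in which no two distinct points are comparable, such as the graph of a strictly decreasing function.

\begin{definition}[The axioms $R(D,\Gamma)$]\label{RD}
Let $D\subset Y$ be a countable set containing $\Q\cap Y$, and let $\Gamma\subset Y^2$ be a countable union of antichains, possibly empty.
Then $R(D,\Gamma)$ is the set of improvements $(x,y)$ that meet at least one of the following conditions.
\begin{itemize}
\item[(C1)] For some $d\in D$ and $i\in\N$, we have $y_i\le d<x_i$, and $x_t>d$ for all large $t$.
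\item[(C2)] For some $d\in D$ and $i\in\N$, we have $y_i<d\le x_i$, and $y_t<d$ for all large $t$.
\item[(C3)] $(\ell(x),h(x))=(\ell(y),h(y))\in\Gamma$ and $K(x)\ne K(y)$.
\end{itemize}
\end{definition}

\section{A family of social welfare functions}

Let $A=\Q\cup\{-\infty,+\infty\}$, with the convention that adding a rational number leaves $\pm\infty$ unchanged.
We begin by merging countably many $A$-valued \emph{scores} into a single SWF.
The lemma adapts the stationarity argument of \citet{DLR}. The series in its proof is the usual order-separability device, also used by \citet{DL}.

\begin{lemma}\label{L1}
Let $C_1,C_2,\ldots:X\to A$. Suppose that each $C_k(a,x)$ equals $C_k(x)$ plus a rational number that depends only on $k$, $a$ and $C_1(x),\ldots,C_{k-1}(x)$.
Then there is a stationary SWF that ranks streams by the lexicographic order of their profiles $C(x)=(C_1(x),C_2(x),\ldots)$.
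\end{lemma}

\begin{proof}
List the nonempty finite strings over $A$ as $\sigma^1,\sigma^2,\ldots$, and let $n_j$ be the length of $\sigma^j$. For $u\in A^{\N}$ put
\[
\Phi(u)=\sum_{j=1}^{\infty}2^{-j}\,\one\{\sigma^j\le_{\lex}(u_1,\ldots,u_{n_j})\}.
\]
Suppose $u<_{\lex}v$, with first difference at $k$. Every term for $v$ is at least the corresponding term for $u$, and the term with $\sigma^j=(v_1,\ldots,v_k)$ is larger.
Thus $W=\Phi\circ C$ gives the required ranking.
If $C(x)$ and $C(y)$ agree before coordinate $k$, then placing $a$ in front of both streams adds the same rational numbers to their first $k$ scores.
This preserves equality of profiles, as well as the position and direction of a first difference. So $W$ is stationary.
\end{proof}

Fix $D$ and $\Gamma=\bigcup_n\Gamma_n$ as in Definition \ref{RD}, where each $\Gamma_n$ is an antichain. For $d\in D$ define
\[
N_d^-(x)=-|\{t:x_t\le d\}|,\qquad N_d^+(x)=|\{t:x_t\ge d\}|.
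\]
Put $P(x)=(\ell(x),h(x))\in Y^2$ and
\begin{align*}
\kappa(x)&=\one\{x_t\ge h(x)\text{ infinitely often}\}-\one\{x_t\le\ell(x)\text{ infinitely often}\},\\
T_n(x)&=\begin{cases}
\kappa(x)&\text{if }P(x)\in\Gamma_n,\\
2&\text{if }P(x)\ge\gamma\text{ and }P(x)\ne\gamma\text{ for some }\gamma\in\Gamma_n,\\
-2&\text{otherwise.}
\end{cases}
\end{align*}
The first two cases exclude each other because $\Gamma_n$ is an antichain.
Arrange all the scores $N_d^-$, $N_d^+$ and $T_n$ in one sequence $C$, and let $W_{D,\Gamma}=\Phi\circ C$.

\begin{proposition}\label{P1}
The SWF $W_{D,\Gamma}$ is monotone, strongly anonymous and stationary, and it satisfies $R(D,\Gamma)$.
In particular, it satisfies two-sided Pareto, and $W_{D,\Gamma}(x)>W_{D,\Gamma}(y)$ whenever $x>y$ and at least one of the two streams converges.
\end{proposition}

\begin{proof}
\noindent\textbf{Strong anonymity and stationarity.}
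No score is affected by a permutation of the dates.
Placing $a$ in front of a stream adds $-\one\{a\le d\}$ to $N_d^-$, adds $\one\{a\ge d\}$ to $N_d^+$, and leaves $T_n$ unchanged. Hence Lemma \ref{L1} applies.

\noindent\textbf{Monotonicity.}
It suffices that every score be monotone. This is clear for $N_d^{\pm}$. Let $x\ge y$, so that $P(x)\ge P(y)$.
If $P(x)=P(y)$, then $\kappa(x)\ge\kappa(y)$, and so $T_n(x)\ge T_n(y)$.
If $P(x)\ne P(y)$, then $T_n(y)=-2$ or $T_n(x)=2$.

\noindent\textbf{Sensitivity.}
Since all scores are monotone, an improvement is ranked strictly as soon as one score increases.
Under (C1), $\{t:x_t\le d\}$ is a finite proper subset of $\{t:y_t\le d\}$, so $N_d^-$ increases.
Under (C2), $\{t:y_t\ge d\}$ is a finite proper subset of $\{t:x_t\ge d\}$, so $N_d^+$ increases.
The band is determined by $P$ and the two indicators in $\kappa$.
Under (C3), one of these indicators must therefore change, and any change raises $\kappa$. Hence $T_n$ increases when $P(x)\in\Gamma_n$.

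\noindent\textbf{Two-sided Pareto.}
If a gainer $i$ has $y_i<\ell(x)$, then any rational $d$ with $y_i<d<\min\{x_i,\ell(x)\}$ gives (C1).
If it has $x_i>h(y)$, then any rational $d$ with $\max\{y_i,h(y)\}<d<x_i$ gives (C2).
The statement about convergent streams follows from \eqref{int}.
\end{proof}

\begin{remark}
The choice $D=\Q\cap Y$, $\Gamma=\emptyset$ already strengthens \citet[Proposition 1]{DLR}.
Proposition \ref{P1} also covers the utility domains of \citet{DL}. After rescaling, these are the sets $Z\subset Y$ consisting of a well-ordered set followed by a reverse well-ordered set.
Such a set is countable, so we may take $D\supseteq Z$.
Let $x>y$ in $Z^{\N}$, with $x_t>y_t$ for all $t>N$. Either $\{y_t:t>N\}$ has a least element or $\{x_t:t>N\}$ has a greatest element, and this element gives (C1) or (C2).
Thus $W_{D,\Gamma}$ satisfies almost weak Pareto on $Z^{\N}$.
\end{remark}

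\section{A converse}

In the next two lemmas, $V$ is an arbitrary monotone, finitely anonymous and stationary SWF.
The first is the familiar exchange step from the impossibility literature.

\begin{lemma}\label{L2}
Let $u,v\in X$, and suppose that $u_n>v_n$ for only finitely many $n$.
If for each such $n$ there are infinitely many $j$ with $u_j\le v_n$ and $u_n\le v_j$, then $V(u)\le V(v)$.
\end{lemma}

\begin{proof}
Assign distinct non-exceptional partners $j$ to the exceptional dates $n$, and exchange each $u_n$ with its partner $u_j$.
The resulting finite permutation of $u$ is coordinatewise at most $v$.
\end{proof}

Call $d\in Y$ a \emph{threshold} of $V$ if there are a stream $z$ and a nonempty open interval $O\subset Y$ with endpoint $d$ such that $c\mapsto V(c,z)$ is constant on $O$, with a value different from $V(d,z)$.
The stream $z$ may depend on $d$, so monotonicity alone does not limit the number of thresholds.

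\begin{lemma}\label{L3}
$V$ has at most countably many thresholds.
\end{lemma}

\begin{proof}
We treat thresholds that are left endpoints. For right endpoints, apply the result to the SWF $x\mapsto-V(1_{\con}-x)$.
Given $d$, $z$ and $O$, choose a rational $b\in O$.
Then $V(d,z)<V(b,z)$. By \eqref{stat} and finite anonymity, there are rationals $\alpha,\beta$ with
\[
V(d,d,z)<\alpha<V(d,b,z)<\beta<V(b,b,z).
\]
We show that $(b,\alpha,\beta)$ determines $d$.
Suppose that a threshold $d'>d$, with stream $z'$, receives the same triple.
Since $d<d'<b$, we have $V(d',z)=V(b,z)$.
Put $u=(d,b,z)$. Using \eqref{stat} and finite anonymity to replace one entry at a time, we get $V(d',d',u)=V(b,b,u)$.
Also,
\[
V(d',d',z')<\alpha<V(u)<\beta<V(b,b,z').
\]
Stationarity now yields
\[
V(b,b,d',d',z')<V(b,b,u)=V(d',d',u)<V(d',d',b,b,z'),
\]
which contradicts finite anonymity.
\end{proof}

\begin{proposition}\label{P2}
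For a hereditary Paretian axiom $R$, the following are equivalent.
\begin{itemize}
\item[(a)] Some monotone, finitely anonymous and stationary SWF satisfies $R$.
\item[(b)] Some monotone, strongly anonymous and stationary SWF satisfies $R$.
\item[(c)] $R\subseteq R(D,\Gamma)$ for some $D$ and $\Gamma$ as in Definition \ref{RD}.
\end{itemize}
When (c) holds, $W_{D,\Gamma}$ satisfies $R$.
\end{proposition}

\begin{proof}
Proposition \ref{P1} shows that (c) implies (b), and (b) clearly implies (a).
Let $V$ be as in (a).
Improvements that are not interior meet (C1) or (C2) with a rational $d$, so only the interior members of $R$ need attention.

\medskip\noindent\textbf{Low, middle and high dates.}
Fix an interior improvement $(x,y)$, with common limits $\ell<h$ and set of gainers $G$.
Note that $\ell\in K(x)$ implies $\ell\in K(y)$, and $h\in K(y)$ implies $h\in K(x)$.
Call the improvement \emph{split below} if $\ell\in K(y)\setminus K(x)$, and \emph{split above} if $h\in K(x)\setminus K(y)$.
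It is \emph{split} if at least one of these holds, that is, if $K(x)\ne K(y)$. In that case $G$ is infinite.
Let
\[
M=\{t\in G:y_t\in K(y)\text{ and }x_t\in K(x)\}.
\]
By \eqref{int}, a gainer outside $M$ has $y_t=\ell\notin K(y)$ or $x_t=h\notin K(x)$. Hence $G\setminus M$ is finite.

Choose an infinite set $I$ along which $x_t\to\ell$ and $x_t-\ell$ has a constant sign $\varepsilon\in\{-,0,+\}$. If $\ell\in K(x)$, choose it inside $\{t:x_t\le\ell\}$.
Likewise choose an infinite set $J$ along which $y_t\to h$ and $y_t-h$ has a constant sign $\eta$. If $h\in K(y)$, choose it inside $\{t:y_t\ge h\}$. Then
\begin{equation}\label{signs}
\varepsilon=+\iff\ell\notin K(x),\qquad\qquad\eta=-\iff h\notin K(y).
\end{equation}
After deleting finitely many dates from $I$ and $J$, we have the following properties, where $E=I\cup M\cup J$.
\begin{itemize}
\item[(P1)] Every gainer in $E$ belongs to $M$.
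\item[(P2)] If the improvement is not split below, then $y_t\ge\ell$ on $E$ when $\varepsilon=0$, and $y_t>\ell$ on $E$ when $\varepsilon=+$.
If it is not split above, then $x_t\le h$ on $E$ when $\eta=0$, and $x_t<h$ on $E$ when $\eta=-$.
\item[(P3)] If $a>\ell$ or $a\in K(x)$, then $x_t\le a$ for all large $t\in I$.
If $b<h$ or $b\in K(y)$, then $y_t\ge b$ for all large $t\in J$.
\end{itemize}
Property (P1) holds because $G\setminus M$ is finite, and (P3) follows from the choice of $I$ and $J$.
For (P2), if $\varepsilon=0$, then \eqref{int} gives $y_t=x_t=\ell$ on $I$ and $y_t\ge\ell$ on $M$, while $y_t\to h$ along $J$.
If $\varepsilon=+$ and there is no split below, then $\ell\notin K(y)$. So only finitely many dates have $y_t\le\ell$, and none of them is in $M$.
The second half of (P2) is symmetric.

\medskip\noindent\textbf{A continuum of patterns.}
List the pairs of integers $(m,j)$ with $0\le j<m$, without repetition, as $(m_n,j_n)_{n\in\N}$. For $r\in(0,1)$ let
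\[
\rho_r(n)=\lfloor m_nr\rfloor-j_n .
\]
Then $|\rho_r(n)|<m_n$, and the following hold.
\begin{itemize}
\item[(Q1)] $\rho_r(n)=0$ for infinitely many $n$.
\item[(Q2)] If $r<r'$, then $\rho_r(n)\le\rho_{r'}(n)$ for all $n$, with equality only finitely often. Moreover, $\rho_r(n)<0<\rho_{r'}(n)$ for infinitely many $n$.
\end{itemize}
For (Q1), take $j=\lfloor mr\rfloor$. For (Q2), note that $\lfloor mr'\rfloor\ge\lfloor mr\rfloor+2$ for all large $m$, and take $j=\lfloor mr\rfloor+1$ for the last assertion.

\begin{claim}\label{C1}
If $(x,y)\in R$ is interior and not split, then it meets (C1) or (C2) with $d$ a threshold of $V$.
\end{claim}

\begin{proof}
Write $K=K(x)=K(y)$. For each $n$ we choose a block of dates $\tau(n,k)$, $|k|<m_n$, not necessarily distinct, all later than those of the preceding blocks. We require $\tau(n,k)\in I$ for $k<0$, $\tau(n,k)\in J$ for $k>0$, and
\begin{equation}\label{chain}
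x_{\tau(n,k)}\le y_{\tau(n,k')}\qquad\text{whenever }k<k'.
\end{equation}
If $G$ is finite, use one sufficiently late date of $I$ for all $k\le0$ and one sufficiently late date of $J$ for all $k>0$, both beyond $\max G$.
If $G$ is infinite, pick a sufficiently late $\tau(n,0)\in M$ and proceed downwards.
When $t=\tau(n,k)$ is a gainer, (P1) gives $y_t\in K$, and (P3) provides a later date $\tau(n,k-1)\in I$ at which $x$ is at most $y_t$.
When $t$ is not a gainer, put $\tau(n,k-1)=t$.
Proceed upwards in the same way, using $J$. Since $y\le x$, the inequalities for consecutive indices imply \eqref{chain}.

Let $S_r=\{\tau(n,\rho_r(n)):n\in\N\}$, $x^r=x_{S_r}$ and $y^r=y_{S_r}$. We show that
\begin{equation}\label{disj}
V(b,x^r)\le V(a,y^{r'})\qquad\text{for all }a,b\in K\text{ and }r<r'.
\end{equation}
By \eqref{chain}, $x^r_n\le y^{r'}_n$ whenever $\rho_r(n)<\rho_{r'}(n)$.
At each of the finitely many other positions, both streams use the same date. The inequality can fail there only if that date is a gainer, in which case both entries lie in $K$ by (P1).
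The initial entries $b$ and $a$ also lie in $K$.
By (P3), the late positions with $\rho_r(n)<0<\rho_{r'}(n)$ supply the partners required in Lemma \ref{L2}. This proves \eqref{disj}.

For fixed $a\le b$ in $K$, the open intervals $(V(a,y^r),V(b,x^r))$, $r\in(0,1)$, are thus pairwise disjoint.
Hence $V(a,y^r)=V(b,x^r)$ for all but countably many $r$.
The band $K$ is the union of an increasing sequence of compact intervals. By monotonicity, there are therefore an $r$ and a real number $\lambda$ with
\[
V(c,y^r)=V(c,x^r)=\lambda\qquad\text{for all }c\in K.
\]
Stationarity gives $V(x^r)=V(y^r)$.
If $G$ were infinite, (Q1) and heredity would give $(x^r,y^r)\in R$, a contradiction.
So $G$ is finite, and $x^r$ and $y^r$ are the same stream $z$.

Heredity, applied to $G\cup S_r$, gives $V(y_G,z)<V(x_G,z)$.
Some gainer $i$ must then have $V(y_i,z)<V(x_i,z)$. Otherwise \eqref{stat} and finite anonymity would let us change $y_G$ into $x_G$, one entry at a time, without changing $V$.
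At least one of $V(y_i,z)$ and $V(x_i,z)$ differs from $\lambda$.
If the first does, then $y_i=\ell\notin K$ by \eqref{int}. So $\ell$ is a threshold, with $O=(\ell,h)$, and (C1) holds with $d=\ell$.
If the second does, then $x_i=h\notin K$, so $h$ is a threshold and (C2) holds with $d=h$.
\end{proof}

\begin{claim}\label{C2}
The split members of $R$ can be divided into countably many classes with the following property.
If $(x,y)$ and $(x',y')$ are in the same class and their pairs of limits are distinct points $(\ell,h)\le(\ell',h')$, then either $\ell=\ell'$ and $(x,y)$ is split below, or $h=h'$ and $(x,y)$ is split above.
\end{claim}

\begin{proof}
We may assume that $R$ has a split member, so that $V$ is not constant.

\smallskip\noindent\emph{Step 1: test pairs.}
There is a sequence of pairs of streams $(v^k,w^k)_{k\in\N}$ such that, whenever $V(z)<V(z')$,
\begin{equation}\label{test}
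V(z)\le V(v^k)<V(w^k)\le V(z')\qquad\text{for some }k.
\end{equation}
To see this, take a countable dense subset of $V(X)$, and add both members of every pair of consecutive points of $V(X)$. There are only countably many such pairs.
If $V(X)\cap[V(z),V(z')]$ is finite, it contains two consecutive points. If it is infinite, it contains two points of the dense subset.
It remains to choose a stream for each selected value and to list the strictly ranked pairs, allowing repetitions.

\smallskip\noindent\emph{Step 2: the classes.}
Fix a split $(x,y)\in R$ and let $r=(\ell+h)/2$.
Call a finite or infinite sequence $s_1<s_2<\cdots$ \emph{admissible} if $s_n$ lies in $I$, $M$ or $J$ according as $\rho_r(n)$ is negative, zero or positive.
For an infinite admissible $S$, heredity and (Q1) give $V(y_S)<V(x_S)$. Let $k(S)$ be the least index satisfying \eqref{test} for this pair.

We assert that there are a $k\in\N$ and an admissible $\sigma$ of length $k$ with the following property.
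\begin{itemize}
\item[($*$)] For every $f:\N\to\N$, some infinite admissible $S$ begins with $\sigma$, has $k(S)=k$, and satisfies $s_n\ge f(n)$ for all $n>k$.
\end{itemize}
The proof is the standard diagonal argument for dominating families of sequences.
If the assertion is false, every nonempty finite admissible $\sigma$ has a function $f_\sigma$ for which ($*$) fails.
Since $I$, $M$ and $J$ are infinite, we can recursively build an admissible $S$ with $s_n\ge f_{(s_1,\ldots,s_k)}(n)$ for all $1\le k<n$.
Taking $k=k(S)$ contradicts the choice of $f_{(s_1,\ldots,s_k)}$.

Fix such $k$ and $\sigma$. Call an infinite admissible $S$ \emph{good} if it begins with $\sigma$ and $k(S)=k$.
Define a string $p$ of length $k$ by $p_n=r$ if $\sigma_n$ is a gainer, and $p_n=x_{\sigma_n}=y_{\sigma_n}$ otherwise.
By stationarity, there is a rational $q$ with
\begin{equation}\label{q}
V(p,v^k)<q<V(p,w^k).
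\end{equation}
Put two improvements in the same class if they have the same $k$, $q$, $\varepsilon$ and $\eta$ and are split on the same side or sides.

\smallskip\noindent\emph{Step 3: aligning two improvements.}
Suppose that $(x,y)$ and $(x',y')$ violate the claim, and mark the objects attached to the second by primes.
Then $r<r'$, and at most one of the equalities $\ell=\ell'$ and $h=h'$ holds.
If $\ell=\ell'$, neither improvement is split below. If $h=h'$, neither is split above.
We find good sequences $S$ and $S'$ for the two improvements such that
\begin{equation}\label{align}
x_{s_n}\le y'_{s'_n}\qquad\text{for all }n>k\text{ with }\rho_r(n)<0\text{ or }\rho_{r'}(n)>0.
\end{equation}
When $\rho_r(n)<0$, we have $s_n\in I$ and $s'_n\in E'$. When $\rho_{r'}(n)>0$, we have $s_n\in E$ and $s'_n\in J'$.
The table gives a sufficient condition for the inequality in \eqref{align} in each case. The reasons come from (P2) and the choice of $I$ and $J'$.
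\begin{center}\small
\begin{tabular}{llll}
\hline
Position&Case&Reason&Sufficient condition\\
\hline
$\rho_r(n)<0$&$\ell<\ell'$&$x_t\to\ell<\ell(y')$ along $I$&both dates exceed a fixed bound\\
&$\ell=\ell'$, $\varepsilon=0$&$x_{s_n}=\ell\le y'_{s'_n}$&none needed\\
&$\ell=\ell'$, $\varepsilon=+$&$y'_{s'_n}>\ell$&$s_n$ large, given $s'_n$\\
&$\ell=\ell'$, $\varepsilon=-$&$x_{s_n}<\ell(y')$&$s'_n$ large, given $s_n$\\
\hline
$\rho_{r'}(n)>0$&$h<h'$&$y'_t\to h'>h(x)$ along $J'$&both dates exceed a fixed bound\\
&$h=h'$, $\eta=0$&$x_{s_n}\le h=y'_{s'_n}$&none needed\\
&$h=h'$, $\eta=-$&$x_{s_n}<h'$&$s'_n$ large, given $s_n$\\
&$h=h'$, $\eta=+$&$y'_{s'_n}>h(x)$&$s_n$ large, given $s'_n$\\
\hline
\end{tabular}
\end{center}
One row from each half applies, and at least one of those two rows asks only for a fixed bound.
So at most one of the sequences is required to be large relative to the other.
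Use ($*$) to choose the other sequence first, with all terms after the $k$th beyond the fixed bounds. Then use ($*$) again to choose the remaining sequence large enough. This gives \eqref{align}.

\smallskip\noindent\emph{Step 4: the contradiction.}
Compare the streams
\[
u=(x_\sigma,\,p',\,x_{s_{k+1}},x_{s_{k+2}},\ldots),\qquad
u'=(p,\,y'_{\sigma'},\,y'_{s'_{k+1}},y'_{s'_{k+2}},\ldots).
\]
By \eqref{align} and (Q2), an entry $b$ of $u$ can exceed the corresponding entry $a$ of $u'$ only at a gainer in $\sigma$, at a gainer in $\sigma'$, or at one of the finitely many $n$ with $\rho_r(n)=\rho_{r'}(n)=0$.
In each case (P1) gives $b\in K(x)\cup\{r'\}$ and $a\in K(y')\cup\{r\}$.

We check that $a>\ell$ or $a\in K(x)$.
If $a\le\ell$, then $a=\ell=\ell'\in K(y')$. There is then no split below, so $\ell'\in K(x')$. Since the two improvements share $\varepsilon$, \eqref{signs} gives $\ell\in K(x)$.
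Symmetrically, $b<h'$ or $b\in K(y')$.
By (P3), all late positions with $\rho_r(n)<0<\rho_{r'}(n)$ therefore have $x_{s_n}\le a$ and $b\le y'_{s'_n}$.
Lemma \ref{L2} gives $V(u)\le V(u')$.
Finally, \eqref{q} for both improvements, the goodness of $S$ and $S'$, stationarity and finite anonymity yield
\[
q<V(p',w^k)\le V(p',x_S)=V(u)\le V(u')=V(p,y'_{S'})\le V(p,v^k)<q,
\]
which is impossible.
\end{proof}

\noindent\textbf{The sets $D$ and $\Gamma$.}
For a class from Claim \ref{C2}, let $\Delta\subset Y^2$ be the set of points $(\ell,h)$ of its members.
No point of $\Delta$ exceeds another strictly in both coordinates.
Hence, if two vertical lines each contain two points of $\Delta$, the open intervals between the corresponding heights are disjoint.
So only countably many vertical lines contain two points of $\Delta$, and the same holds for horizontal lines.
Let $D$ consist of $\Q\cap Y$, the thresholds of $V$, and the coordinates of these lines for all classes.
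By Lemma \ref{L3}, $D$ is countable.

In each class, keep only the members that meet neither (C1) nor (C2) for this $D$. We show that their points form an antichain.
An improvement that is split below meets (C1) if $\ell\in D$, and one that is split above meets (C2) if $h\in D$.
If two retained members had distinct comparable points, Claim \ref{C2} and the choice of $D$ would put the lower one in one of these two situations, contrary to its being retained.
Let $\Gamma$ be the union of the resulting antichains. Every retained member meets (C3).
Together with Claim \ref{C1}, this proves $R\subseteq R(D,\Gamma)$.
\end{proof}

\begin{remark}\label{R2}
Both parameters are needed.
For $B\subseteq(0,\frac12)$, let $R_B$ consist of the pairs $((1-r,z),(r,z))$ with $r\in B$ and $r<z_t\le1-r$ for all $t$.
This axiom is hereditary, and each pair meets (C1) with $d=r$.
When $\ell(z)=r$ and $z_t=1-r$ infinitely often, no other $d$ gives (C1), and (C2) and (C3) fail.
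Thus $R_B$ has property (a) if and only if $B$ is countable. In particular, no single $D$ serves all axioms.

Next consider the improvements with infinitely many gainers such that, for some $r\in(0,\frac12)$, we have $y_t=r$ and $x_t\to r$ along the gainers, and $x_t=y_t=1-r$ elsewhere.
They form a hereditary axiom. If only finitely many generations do not gain, the streams converge. Otherwise (C3) holds with $\Gamma=\{(r,1-r):r\in Y\}$. So the axiom has property (c).
In the second case, if $x_t<1-r$ at all gainers, then (C2) fails and (C1) requires $d=r$. Hence (C3) cannot be omitted.
\end{remark}

We close with a limit of a different kind.
An SWF satisfies the \emph{weak Pigou--Dalton principle} if a transfer from a better-off to a worse-off generation that does not reverse their positions never lowers welfare.

\begin{proposition}\label{P3}
No monotone, finitely anonymous and stationary SWF satisfies both restricted dominance and the weak Pigou--Dalton principle.
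\end{proposition}

\begin{proof}
Suppose that $W$ does. Fix $\frac12<c<b\le1$ and let $z=b_{\con}$.
By restricted dominance and stationarity, the intervals $(W(s,c,z),W(s,b,z))$, $s\in[0,\frac12]$, are nonempty.
Two of them intersect, so $W(s',c,z)<W(s,b,z)$ for some $s<s'\le\frac12$.
Choose $n$ with $\delta=(b-\frac12)/n\le s'-s$. By monotonicity, $W(s+\delta,c,z)<W(s,b,z)$.
For $a\in[\frac12,b-\delta]$, the transfer principle, stationarity and finite anonymity give
\[
W(s,a+\delta,c,z)\le W(s+\delta,a,c,z)<W(s,a,b,z).
\]
Cancelling $s$ and using $(b,z)=z$, we obtain $W(c,a+\delta,z)<W(a,z)$.
Applying this $n$ times, starting at $a=\frac12$, shows that
\[
W(c_{\con})\le W(\underbrace{c,\ldots,c}_{n},z)<W(\tfrac12,b_{\con}).
\]
As $c<b$ were arbitrary, the nonempty intervals $(W(\frac12,b_{\con}),W(b_{\con}))$, $b\in(\frac12,1]$, are pairwise disjoint. There are uncountably many of them, a contradiction.
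\end{proof}

\section{Conclusion}

A monotone, strongly anonymous and stationary SWF on $[0,1]^{\N}$ can respond to gains at both ends of the utility distribution, and can obey strong Pareto whenever one stream converges.
For hereditary axioms, the remaining possibilities are exactly those in Definition \ref{RD}: sensitivity at countably many boundary levels, and sensitivity to a change of band along countably many antichains.
Weakening strong anonymity to finite anonymity admits no further hereditary axiom.
We have not classified non-hereditary axioms, for which the two forms of anonymity differ.

\appendix
\section*{Appendix: The hypotheses of Proposition \ref{P2}}

Let $x^*=(1,1,0,1,0,\ldots)$ and $y^*=(0,1,0,1,0,\ldots)$. Then $x^*>y^*$, but the two streams are permutations of each other. So no axiom containing this pair has property (b) or (c).

\medskip\noindent\textbf{Heredity.}
Call $x$ \emph{asymptotically periodic} if $x_t-z_t\to0$ for some periodic stream $z$.
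We construct a monotone, finitely anonymous and stationary SWF that satisfies $R(D,\Gamma)$ and ranks strictly every improvement in which at least one stream is asymptotically periodic. This includes $(x^*,y^*)$.

To the scores of Section 3, add
\[
C_{d,\theta}(x)=\limsup_{n\to\infty}\sum_{t\le n}\bigl(\one\{x_t\ge d\}-\theta\bigr),\qquad d,\theta\in\Q\cap Y.
\]
The partial sums have a common denominator, so these scores take values in $A$.
They are monotone and finitely anonymous, and placing $a$ in front adds $\one\{a\ge d\}-\theta$. Hence Lemma \ref{L1} applies.
Suppose that $x>y$ and that one of the streams is asymptotic to a periodic $z$.
Take a gainer $i$ and a rational $d\in(y_i,x_i)$ that is not a value of $z$, and let $\theta$ be the frequency of dates with $z_t\ge d$.
Then $C_{d,\theta}(x)\ge C_{d,\theta}(y)+1$, and one of the two scores is finite. So this score increases strictly.

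\medskip\noindent\textbf{Monotonicity.}
\citet{BM07} used the axiom of choice to obtain a finitely anonymous SWF satisfying weak dominance, a hereditary axiom containing $(x^*,y^*)$.
A variant of their choice of representatives gives stationarity as well.

Let $s\in\{0,1\}^{\N}$. If $s$ is eventually periodic, let $F(s)$ be its frequency of ones and let $H(s)=\limsup_n\sum_{t\le n}(s_t-F(s))$. Both are rational.
Call two of the remaining sequences equivalent if they coincide after deleting initial segments, possibly of different lengths, and choose a representative of each class.
If deleting $m$ terms from $s$ and $n$ terms from its representative $z$ leaves the same sequence, set $F(s)=0$ and $H(s)=\sum_{t\le m}s_t-\sum_{t\le n}z_t$.
This is well defined, because $m-n$ is unique when $s$ is not eventually periodic. In all cases,
\[
F(e,s)=F(s),\qquad H(e,s)=H(s)+e-F(s)\qquad(e\in\{0,1\}).
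\]
For each $d\in\Q\cap Y$, apply $F$ and $H$ to $(\one\{x_t\ge d\})_t$, and list the first score before the second.
Lemma \ref{L1} gives a stationary SWF. By the displayed identities, the scores are finitely anonymous, and raising one generation lowers no score and raises at least one.

\medskip\noindent\textbf{Stationarity.}
The axiom $R_B$ of Remark \ref{R2} with $B=(0,\frac12)$ fails (c), yet a monotone and strongly anonymous SWF satisfies it.
The count $N(x)=|\{t:x_t\le1-h(x)\}|$ is strongly anonymous and nonincreasing in $x$.
So $W_{D,\Gamma}-\arctan N$, with $\arctan\infty=\pi/2$, is monotone and strongly anonymous.
Consider a pair $((1-r,z),(r,z))$ in $R_B$. If $h(z)<1-r$, then $W_{D,\Gamma}$ increases by two-sided Pareto. If $h(z)=1-r$, then $N$ falls from $1$ to $0$.

\end{document}
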